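\documentclass[11pt]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[labelfont=bf]{caption}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\Prob}{{\mathbb P}}

\title{When Are Rational Delegations Stable?\\ A Trichotomy for Liquid Democracy with Correlated Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In liquid democracy a voter may hand her vote to a neighbor in a social network, who may hand it on. We ask which correlations between voters' types guarantee a pure Nash equilibrium in the delegation games of Bloembergen, Grossi and Lackner. Types are noisy copies of the positions of finitely many factions. The joint distribution of these positions is arbitrary but fixed, while voters, networks, noise levels, accuracies and efforts vary. The answer depends only on the largest number $\Delta$ of other factions with which a faction agrees more often than not. If $\Delta=0$, which includes independent types, an equilibrium always exists. If $\Delta=1$, one exists whenever voting is effortless or the network is symmetric, but deciding existence is NP-complete when both restrictions are dropped. If $\Delta\ge2$, it is NP-complete even when both are imposed. All the existence results come with polynomial-time algorithms.
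\end{abstract}

\section{Introduction}

Liquid democracy \citep{blum} lets each voter choose between casting a ballot and naming a proxy, who faces the same choice. A voter thus selects her proxy but not her \emph{guru}, the person who finally votes for her. If she dislikes her guru she can change her delegation, and this changes the guru of everyone who relied on her. A basic question about the system is whether there is any state in which such revisions stop.

\citet{bgl} made this question precise with their \emph{delegation games}. Each voter has a hidden binary type, and weighs the chance that her vote matches it against the effort of voting. They proved that pure Nash equilibria (NE) exist if types are deterministic, and also if types are independent and voting is effortless. They left general existence open, showed by example that correlation can make a chain of individually sensible delegations harmful, and proposed removing the independence assumption. That assumption is strong. As we shall see, it makes all voters who lean the same way rank gurus in the same order. Voters who belong to different but partly aligned groups do not behave like this.

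\paragraph{Contribution}
We determine which correlation structures guarantee equilibria. A \emph{society} consists of finitely many factions, each with a random position on the issue, and each voter's type is a noisy copy of her faction's position. Every joint distribution of types arises in some society. Two factions are \emph{allies} if they agree with probability above $1/2$, and $\Delta$ is the largest number of allies of a faction. Table~\ref{tab:main} shows our main result, Theorem~\ref{thm:main}. Each entry holds for \emph{every} society with the given $\Delta$, whatever the size of the correlations.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{Effortless voting} & \multicolumn{2}{c}{Arbitrary efforts}\\
Network & symmetric & arbitrary & symmetric & arbitrary\\ \hline
$\Delta=0$ & always & always & always & always\\
$\Delta=1$ & always & always & always & NP-complete\\
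$\Delta\ge2$ & NP-complete & NP-complete & NP-complete & NP-complete
\end{tabular}
\caption{Existence of NE in the games over a fixed society. ``Always'' means that a NE exists and can be found in polynomial time. ``NP-complete'' means that some games have no NE and that deciding existence is NP-complete.}
\label{tab:main}
\end{table}

The first row contains all games with independent types. The second row is the delicate one, since voters there disagree about gurus and a best response can hurt others. We handle it with a fixed point lemma for monotone maps that produces an acyclic system of delegations along with the fixed point. The third row shows that no further society is safe. For games without ties we also prove that best responses in random order converge with probability one, provided that $\Delta=0$, or that $\Delta=1$ and voting is effortless. The theorems are proved in the body of the paper, and two preparatory lemmas in the Appendix.

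\paragraph{Related Work}
One line of research, including \citet{kahng}, asks whether delegation helps a group find a ground truth. \citet{gilbert} recently studied this when a common signal correlates the votes. They design delegation mechanisms, whereas we study equilibria. On the strategic side, \citet{zg21,zg22} add power-seeking voters and weighted proxies to delegation games, \citet{noel} bound the welfare of approximate mixed equilibria, and \citet{brill} analyze delegations that serve as a backup for absent voters.

Closest to our work are two papers by Escoffier, Gilbert and Pass-Lanneau, in which voters have ordinal preferences over gurus. \citet{egp19} show that, for unrestricted preferences, existence is NP-complete on complete and on bounded-degree networks, and is guaranteed on trees. Like them, we reduce from kernels in digraphs. Their reductions prescribe each voter's preferences separately, while ours must use the two or three rankings that a given society happens to offer. \citet{egp20} prove existence for single-peaked, symmetric and distance-based preferences on the complete network. Our positive results do not need the network to be complete or a tree.

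Delegation games also resemble the stable paths problem \citep{gsw} and terminal games on digraphs \citep{begm}. In both, rings of conflicting preferences are a known obstacle to stability, and our smallest counterexamples have this shape. Our fixed point lemma builds on the theorem of \citet{tarski} and on the idea, familiar from supermodular games \citep{fm}, of performing downward adjustments before upward ones.

\section{Preliminaries}

\subsection{Delegation Games}

We recall the model of \citet{bgl}. The agents $N=\set{1,\dots,n}$ are the nodes of a directed network $R$ without loops, and $R(i)$ is the set of out-neighbors of $i$, called her \emph{neighbors}. The network is \emph{symmetric} if $j\in R(i)$ implies $i\in R(j)$. In a \emph{profile} ${\bf d}$, each agent either votes ($d_i=i$) or delegates to some $d_i\in R(i)$. The \emph{path} of $i$ is the sequence $i,d_i,d_{d_i},\dots$. If it reaches an agent who votes, that agent is the \emph{guru} of $i$. The \emph{followers} of $i$ are the agents whose paths contain $i$, including $i$ herself.

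Agent $i$ has a random type $\tau_i\in\set{0,1}$, an accuracy $q_i\in[1/2,1]$ and an effort $e_i\ge0$, with $q_i-e_i\ge1/2$. Writing $p_{i,j}=\Prob(\tau_i=\tau_j)$, her utility is
\begin{equation*}
u_i({\bf d})=\begin{cases}
q_i-e_i & \text{if $i$ votes,}\\
q_g\,p_{i,g}+(1-q_g)(1-p_{i,g}) & \text{if $i$ has guru $g\ne i$,}\\
1/2 & \text{if $i$ has no guru.}
\end{cases}
\end{equation*}
Voting is \emph{effortless} if $e_i=0$ for all $i$. A \emph{move} is a switch by one agent to a best response that strictly increases her utility. A NE is a profile in which no agent has a move.

\subsection{Factions, Loyalty and Alliances}

A \emph{society} is a finite set of \emph{factions} together with jointly distributed random \emph{positions} $\theta_X\in\set{0,1}$, one for each faction $X$. We merge factions whose positions coincide almost surely. The numbers
\[
c_{XY}=2\,\Prob(\theta_X=\theta_Y)-1
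\]
then satisfy $c_{XX}=1$ and $c_{XY}<1$ for $X\neq Y$. Distinct factions $X,Y$ are \emph{allies} if $c_{XY}>0$, and $\Delta$ denotes the maximum number of allies of a faction.

In a delegation game \emph{over} a society, each agent $i$ has a faction $f(i)$ and a \emph{loyalty} $\lambda_i\in[0,1]$. With probability $\lambda_i$ her type is $\theta_{f(i)}$, and otherwise it is a fair coin toss. These draws are independent of each other and of the positions. Hence
\begin{equation}\label{eq:prox}
2p_{i,j}-1=\lambda_i\lambda_j\,c_{f(i)f(j)}\qquad(i\ne j).
\end{equation}
The number of agents, the network, and the agents' factions, loyalties, accuracies and efforts are unrestricted. In statements about complexity they form the input, the society is fixed, and all numbers are rational.

Any joint distribution of types is obtained by taking the types themselves as positions, with all loyalties equal to $1$. Independent types need only two factions, with constant positions $1$ and $0$: agent $i$ joins the faction towards which she leans, with loyalty $|2\Prob(\tau_i=1)-1|$. This society has $\Delta=0$.

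\subsection{Strengths and Thresholds}

An agent of loyalty $0$ receives $1/2$ from every other guru and, as a guru, gives $1/2$ to everyone else. To prove existence we may therefore delete these agents, find a NE among the others, and put the deleted agents back as voters. From now on loyalties are positive.

Define the \emph{strength} and the \emph{threshold} of agent $i$ by
\[
w_i=\lambda_i(2q_i-1),\qquad t_i=\frac{2(q_i-e_i)-1}{\lambda_i}.
\]
We have $2\big(qp+(1-q)(1-p)\big)-1=(2q-1)(2p-1)$. By (\ref{eq:prox}), the \emph{payoff} $\pi_i=(2u_i-1)/\lambda_i$ is therefore
\begin{equation}\label{eq:payoff}
\pi_i({\bf d})=\begin{cases}
t_i & \text{if $i$ votes,}\\
c_{f(i)f(g)}\,w_g & \text{if $i$ has guru $g\ne i$,}\\
0 & \text{if $i$ has no guru.}
\end{cases}
\end{equation}
Replacing utilities by payoffs changes neither moves nor equilibria. We call $c_{f(i)f(g)}w_g$ the \emph{value} of $g$ to $i$. A \emph{reduced game} is any game with payoffs (\ref{eq:payoff}) and with $w_i,t_i\ge0$. An agent is \emph{willing} if $t_i\ge w_i$, and \emph{reluctant} otherwise. Under effortless voting every agent is willing.

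A reduced game is \emph{generic} if strengths and thresholds are positive, strengths are pairwise distinct, and, for each $i$, the threshold $t_i$ and the positive values of the other agents to $i$ are pairwise distinct. A delegation game is generic if its loyalties are positive and its reduced game is generic.

\begin{lemma}\label{lem:generic}
For every reduced game $G$ there is a generic one $G'$, with the same network and factions, such that willing agents remain willing and every NE of $G'$ is a NE of $G$. It can be computed in polynomial time (proof in Appendix~\ref{app}).
\end{lemma}

If $\Delta\le1$, the agents split into \emph{camps}, each formed by the members of one faction and of its ally, if it has one. An agent is \emph{settled} if she has a guru and her whole path lies in her camp.

\begin{lemma}\label{lem:camps}
In a generic reduced game with $\Delta\le1$, from any profile one can find in polynomial time at most $n^2$ moves after which all agents are settled (proof in Appendix~\ref{app}).
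\end{lemma}

Once all agents are settled, delegating to another camp or closing a cycle gives payoff at most $0$, which is worse than voting. So every further move keeps all agents settled, and each camp can be treated as a separate game.

\section{A Classification of Societies}

\begin{theorem}\label{thm:main}
Fix a society and consider the delegation games over it.
\begin{enumerate}
\item If $\Delta=0$, every game has a NE.
\item If $\Delta=1$, every game with effortless voting and every game on a symmetric network has a NE. Some other games have none, and deciding whether a game has a NE is NP-complete.
\item If $\Delta\ge2$, some games with effortless voting on symmetric networks of maximum degree at most $4$ have no NE, and deciding whether such a game has a NE is NP-complete.
\end{enumerate}
Wherever existence is asserted, a NE can be computed in polynomial time.
\end{theorem}

This is the combination of Theorems~\ref{thm:zero} to~\ref{thm:hardone} below.

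\subsection{Societies without Allies}

\begin{theorem}\label{thm:zero}
If $\Delta=0$, every delegation game has a NE, computable in polynomial time. If the game is generic, then from every profile some sequence of $O(n^2)$ moves leads to a NE.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:generic} and~\ref{lem:camps} it suffices to consider a generic reduced game with one faction, and a starting profile in which everyone has a guru. The value of a guru is then her strength.

Call $S\subseteq N$ \emph{sealed} if, whenever $i\in S$ and $j\in R(i)\setminus S$, the path of $j$ avoids $S$. Moves by members of $S$ do not change these paths. We show by induction on $m=|S|$ that, if $S$ is sealed, at most $2m^2$ moves by its members lead to a profile in which none of them has a move. The case $S=N$ gives the theorem, and the induction describes a polynomial-time algorithm. For $m=1$ one move is enough, so let $m\geq2$.

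Suppose that $S$ does not induce a strongly connected network. Split it into nonempty sets $S_1,S_2$ with no arc from $S_1$ to $S_2$. Then $S_1$ is sealed, and we apply the induction hypothesis to it. A path that starts in $S_1$ either stays there or leaves $S$ for good. So $S_2$ is sealed too, and moves in $S_2$ do not affect the payoff of any strategy of a member of $S_1$. We finish by applying the induction hypothesis to $S_2$.

Suppose now that $S$ induces a strongly connected network. Let $h_i$ be the best payoff that $i\in S$ can obtain by voting or by delegating out of $S$. This number stays constant. First give each member of $S$ one opportunity to move. From then on, a member $i$ who votes or delegates out of $S$ receives exactly $h_i$. Choose $s\in S$ with $h_s$ maximum, and call a profile \emph{ripe} if some member of $S$ has a guru of strength at least $h_s$.

From a ripe profile we can finish in at most $m-1$ moves. Let $g$ be the strongest guru of a member of $S$. While some members do not have guru $g$, strong connectivity gives one of them, say $i$, with a neighbor in $S$ whose guru is $g$. Delegating to this neighbor yields $w_g\ge h_i$, and no delegation within $S$ yields more. So it is a best response, and by genericity it is a move. In the end all members have guru $g$, and those other than $g$ cannot improve on $w_g$. If $g\in S$, she receives $h_g$, and delegating within $S$ would close a cycle. So no member has a move.

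If the profile is not ripe, let $s$ play a best response. Every delegation within $S$ gives her less than $h_s$. So either she delegates out of $S$, which makes the profile ripe, or she votes. In the second case $S\setminus\set{s}$ is sealed. We follow the sequence that the induction hypothesis provides for this set, and finish as above as soon as the profile is ripe. If that never happens, then at the end $s$ has no move either. The total number of moves is at most $m+1+2(m-1)^2+(m-1)\le2m^2$.
\end{proof}

\subsection{Societies with at Most One Ally per Faction}

With two allied factions there is no common ranking of gurus. We will instead arrange the gurus on a line in such a way that responses are monotone. Tarski's theorem alone is not enough here: at a fixed point, a cycle of agents could copy from one another a guru whom none of them actually reaches. The next lemma excludes this.

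\paragraph{Fixed Points without Cycles}
Let $H$ be a finite digraph and $P$ a finite set of reals, and let each sink $s$ of $H$ have a nonempty set $P_s\subseteq P$. A \emph{labeling} $y$ gives each vertex $v$ a label $y_v\in P$, with $y_s\in P_s$ for sinks. Labelings are ordered coordinatewise. A \emph{response map} is a map $\beta$ from labelings to labelings such that
\begin{itemize}
\item $y\le y'$ implies $\beta(y)\le\beta(y')$, and
\item if $v$ is not a sink, then $\beta_v(y)=y_u$ for some out-neighbor $u$ of $v$.
\end{itemize}
A \emph{routing} is a labeling together with one chosen outgoing arc at each non-sink, such that the chosen arcs form no cycle and each joins two vertices with the same label. Followers are defined along chosen arcs, as for profiles.

If $\beta_v(y)\ne y_v$, we can \emph{update} $v$ as follows. Unless $v$ is a sink, its arc is redirected to an out-neighbor labeled $\beta_v(y)$. In either case, all followers of $v$ receive the label $\beta_v(y)$. The new out-neighbor did not follow $v$, because its label differed from $y_v$. So the result is again a routing.

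\begin{lemma}\label{lem:fixed}
Let $\beta$ be a response map and $L=|V(H)|\cdot|P|$. From any routing, a sequence of at most $(L+1)^2$ updates leads to a routing whose labeling is a fixed point of $\beta$. It can be found in polynomial time if $\beta$ can be evaluated in polynomial time.
\end{lemma}

\begin{proof}
A \emph{descent} consists in updating vertices $v$ with $\beta_v(y)<y_v$ for as long as there are any. Each such update lowers some labels and raises none. So a descent has at most $L$ updates, and it ends with $y\le\beta(y)$. We begin with a descent.

Suppose that $y\le\beta(y)$ and that $y_v<\beta_v(y)$ for some $v$. A \emph{round} consists of an update of $v$ followed by a descent. Let $U$ be the set of followers of $v$ other than $v$ at the start of the round. They all have label $y_v$ in $y$. We claim that throughout the descent the current routing, with labeling $y'$, satisfies:
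\begin{enumerate}
\item[(a)] every follower of a vertex in $U$ lies in $U$;
\item[(b)] $y'_v=\beta_v(y)$, and $y'_u=y_u$ for $u\notin U\cup\set{v}$;
\item[(c)] $y'_u\ge y_v$ for $u\in U$.
\end{enumerate}
These statements hold just after the update of $v$. Whenever they hold we have $y'\ge y$, and hence $\beta(y')\ge\beta(y)\ge y$. By (b), $\beta_u(y')\ge y'_u$ for every $u\notin U$, so the next updated vertex $u$ lies in $U$. Its new label is $\beta_u(y')\ge y_u=y_v$. By (a), only vertices of $U$ receive this label, and paths starting outside $U$ are unchanged. This proves the claim.

The round thus ends with a labeling $y'$ such that $y\le y'\le\beta(y')$ and $y'\ne y$. There can be at most $L$ rounds, each with at most $L+1$ updates. When no further round is possible, the labeling is a fixed point.
\end{proof}

\paragraph{Placing a Camp on a Line}
Consider one camp of a generic reduced game, with factions $A,B$ and $c=c_{AB}\in(0,1)$. A camp with a single faction is included by leaving $B$ without members and taking $c=1/2$. Define the \emph{location} $x_i$ and the function $V_i$ of each agent by
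\begin{align*}
x_i&=-w_i, & V_i(x)&=\max\set{-x,\;cx} && \text{if } f(i)=A,\\
x_i&=w_i, & V_i(x)&=\max\set{-cx,\;x} && \text{if } f(i)=B.
\end{align*}
Locations are distinct and nonzero. The value of $g$ to $i$ is $V_i(x_g)$, and $V_i(x_i)=w_i$. The function $V_i$ vanishes at $0$, is strictly decreasing to the left of $0$, and is strictly increasing to the right.

Form $H$ from the network of the camp by adding, for each agent $i$, a sink $i^\circ$, called her \emph{ballot}, and the arc $(i,i^\circ)$. Let $P$ consist of $0$ and all locations. Put $P_{i^\circ}=\set{x_i}$ if $i$ is willing, and $P_{i^\circ}=\set{0,x_i}$ if she is reluctant.

Given a labeling $y$, let $\ell_i\le0\le r_i$ be the minimum and the maximum of the set consisting of $0$ and the labels of the out-neighbors of $i$ in $H$. Define
\[
b_i(y)=\begin{cases}\ell_i&\text{if }V_i(\ell_i)>V_i(r_i),\\ r_i&\text{otherwise.}\end{cases}
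\]
Then $b_i(y)$ is the label of an out-neighbor of $i$, since it equals $0$ only if all these labels do, and it maximizes $V_i$ among them. Moreover, \emph{$b_i$ is monotone}. Indeed, when $y$ increases, both $\ell_i$ and $r_i$ weakly increase. So $V_i(\ell_i)$ weakly decreases and $V_i(r_i)$ weakly increases, and the choice can only switch from $\ell_i$ to $r_i$.

For a willing agent $i$ we set
\begin{equation}\label{eq:willing}
\beta_{i^\circ}(y)=x_i,\qquad
\beta_i(y)=\begin{cases}b_i(y)&\text{if }V_i(b_i(y))>t_i,\\ x_i&\text{otherwise.}\end{cases}
\end{equation}
The set $\set{x: V_i(x)\le t_i}$ is an interval, and it contains $x_i$ because $i$ is willing. The map that sends this interval to $x_i$ and fixes all other reals is nondecreasing. So $\beta_i$ is monotone, and it always returns the label of an out-neighbor. Note that in the first case of (\ref{eq:willing}) we have $b_i(y)\ne x_i$.

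\paragraph{Effortless Voting}

\begin{theorem}\label{thm:effortless}
If $\Delta\le1$, every delegation game with effortless voting has a NE, computable in polynomial time. If such a game is generic, then from every profile some sequence of $O(n^4)$ moves leads to a NE.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:generic} and~\ref{lem:camps} it suffices to consider one camp of a generic reduced game in which all agents are willing, and a starting profile in which everyone has a guru. Then (\ref{eq:willing}) defines a response map. Routings correspond to profiles in which everyone has a guru: choosing the arc to one's ballot means voting, and $y_i$ is the location of the guru of $i$.

No strategy gives agent $i$ more than $\max\set{t_i,V_i(b_i(y))}$, and she receives exactly this if her guru has location $\beta_i(y)$. So a routing with $\beta(y)=y$ is a NE. For the same reason, an update of $i$ is a switch to a best response. It changes her guru, so by genericity it is a move. Ballots are never updated. The theorem follows from Lemma~\ref{lem:fixed} with $L\le2n(n+1)$.
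\end{proof}

\paragraph{Symmetric Networks}
The best responses of a reluctant agent are not monotone. She may vote when offered a very weak guru of her faction, yet accept a somewhat better one who is still weaker than herself. We therefore give her an artificial monotone response, and use the symmetry of the network to show that it is a best response at a fixed point.

\begin{theorem}\label{thm:symmetric}
If $\Delta\le1$, every delegation game on a symmetric network has a NE, computable in polynomial time.
\end{theorem}

\begin{proof}
Again it suffices to consider one camp of a generic reduced game. For willing agents we use (\ref{eq:willing}). Call a reluctant agent $i$ \emph{covered} if she has a willing neighbor $j$ of her own faction with $w_j>t_i$. Call her \emph{tempted} in $y$ if some $j\in R(i)$ has a label $y_j$ of sign opposite to $x_i$ with $V_i(y_j)>t_i$. For reluctant $i$ we set
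\begin{equation}\label{eq:reluctant}
\beta_i(y)=b_i(y),\qquad
\beta_{i^\circ}(y)=\begin{cases}0&\text{if $i$ is covered, or tempted in $y$,}\\ x_i&\text{otherwise.}\end{cases}
\end{equation}
If $x_i>0$, then $i$ is tempted exactly when some neighbor has $y_j<-t_i/c$, so raising $y$ can only change $\beta_{i^\circ}$ from $0$ to $x_i$. If $x_i<0$, she is tempted exactly when some neighbor has $y_j>t_i/c$, so raising $y$ can only change $\beta_{i^\circ}$ from $x_i$ to $0$. Hence $\beta$ is a response map.

Start from the routing in which each agent $i$ points to her ballot, labeled $x_i$. Lemma~\ref{lem:fixed} yields a routing with $\beta(y)=y$. Redirect every agent with $y_i=y_{i^\circ}$ to her ballot, which preserves the labels and creates no cycle. Let ${\bf d}$ be the profile in which these agents vote and the others delegate along their chosen arcs. We show that ${\bf d}$ is a NE, writing $b_i$ for $b_i(y)$.

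Let $j$ be willing. By (\ref{eq:willing}), either she votes, $y_j=x_j$ and $V_j(b_j)\le t_j$, or she delegates, $y_j=b_j$ and $V_j(y_j)>t_j$. In both cases
\begin{equation}\label{eq:atleast}
V_j(y_j)\ge w_j.
\end{equation}

Let $i$ be reluctant. Some out-neighbor of $i$ in $H$ has a label on which $V_i$ exceeds $t_i$. If she is tempted, this holds by definition. If she is covered by $j$, it follows from (\ref{eq:atleast}) and $V_i=V_j$. Otherwise her ballot has label $x_i$, and $V_i(x_i)=w_i>t_i$. Since $y_i=b_i$, we obtain $V_i(y_i)>t_i$, and in particular $y_i\ne0$. So if she votes, then $y_i=y_{i^\circ}=x_i$.

It follows that the label of every agent is the location of her guru in ${\bf d}$. Each delegating agent $i$ receives $V_i(b_i)>t_i$, and each willing voter $i$ receives $t_i\ge V_i(b_i)$. None of them has a move.

It remains to consider a reluctant voter $i$. Her ballot has label $x_i$, so she is neither covered nor tempted. Assume $f(i)=B$; the other case is the mirror image. Suppose that she gains by delegating to $j$. Then $V_i(y_j)>t_i$, and the guru of $j$ is not $i$, so $y_j\ne x_i$. Since $i$ is not tempted, $y_j>0$. Since $x_i=b_i$ maximizes $V_i$ among the labels of her out-neighbors,
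\[
t_i<y_j<x_i .
\]
By symmetry of the network, $i\in R(j)$. Hence $V_j(b_j)\ge V_j(x_i)>V_j(y_j)$, and so $y_j\ne b_j$. This is possible only if $j$ is a willing voter. But then $x_j=y_j>t_i$, so $j$ belongs to $B$ and $w_j>t_i$. Thus $i$ is covered, a contradiction.
\end{proof}

The short sequences of moves in Theorems~\ref{thm:zero} and~\ref{thm:effortless} show that, in those cases, agents can find an equilibrium without coordination.

\begin{corollary}\label{cor:dynamics}
Consider a generic delegation game with $\Delta=0$, or with $\Delta=1$ and effortless voting. At each step, let a uniformly random agent make a uniformly random move, if she has one. From any starting profile, a NE is reached with probability one.
\end{corollary}

\begin{proof}
The process is a finite Markov chain whose absorbing states are the NE, and an absorbing state is reachable from every state.
\end{proof}

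\subsection{Games without Equilibria}

A \emph{kernel} of a digraph is a set $K$ of vertices such that $v\in K$ if and only if no out-neighbor of $v$ lies in $K$. Deciding whether a kernel exists is NP-complete, even if all in-degrees and out-degrees are at most $2$ \citep{fraenkel}.

Call a digraph with these degree bounds \emph{staged} if each vertex has a \emph{stage} in $\set{1,2,3}$ and each arc leads from a stage $s$ to stage $s-1$, counting modulo $3$. The directed triangle is staged and has no kernel. The kernel problem remains NP-hard for staged digraphs. To see this, replace each vertex $v$ by a path $v^3\to v^2\to v^1$ and each arc $(v,u)$ by $(v^1,u^3)$. A kernel of the new digraph contains either both $v^1$ and $v^3$, or only $v^2$, so the kernels of the two digraphs correspond.

One can check in polynomial time whether a profile is a NE. For each of the next two theorems it is therefore enough to turn a staged digraph $D$, in polynomial time, into a game that has a NE if and only if $D$ has a kernel. All constants chosen below are rational and depend only on the society.

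\paragraph{A Faction with Two Allies}

\begin{theorem}\label{thm:hardtwo}
Fix a society with $\Delta\ge2$. Among the games over it with effortless voting on symmetric networks of maximum degree at most $4$, there is one with nine agents and no NE, and deciding whether a NE exists is NP-complete.
\end{theorem}

\begin{proof}
Let $M$ be a faction with distinct allies $A$ and $B$. Write $\rho=c_{AM}$, $\sigma=c_{MB}$ and $\gamma=c_{AB}$, with names chosen so that $0<\rho\le\sigma<1$. Choose $\alpha$ with $\max\set{\rho,\gamma}<\alpha<1$, and $\eta>0$ with $\eta^2<\rho\alpha$.

Each vertex $v$ of $D$ has three agents, all of the same stage as $v$: an \emph{expert}, a \emph{relay} and a \emph{filter}. The relay of $v$ is joined to the expert and to the filter of $v$. For each arc $(v,u)$, the filter of $v$ is joined to the relay of $u$. All links are symmetric, and degrees are at most $4$.

Every agent will satisfy $w_i=\eta^2t_i\le1$. Such a reduced game is realized by $\lambda_i=\eta$, $q_i=(1+w_i)/2$ and $e_i=0$, up to multiplying all payoffs by $\eta$.

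Experts of stages $1,2,3$ belong to $A,M,B$ and have strengths $\alpha,1,1$, respectively. Their thresholds thus exceed $1$, and their values are as follows.
\[
\begin{array}{l|ccc}
 & \text{stage }1 & \text{stage }2 & \text{stage }3\\ \hline
\text{to a member of }A & \alpha & \rho & \gamma\\
\text{to a member of }M & \rho\alpha & 1 & \sigma\\
\text{to a member of }B & \gamma\alpha & \sigma & 1
\end{array}
\]
In each row the diagonal entry is strictly the largest. A filter of stage $s$ belongs to the faction of the experts of stage $s-1$. Her threshold lies strictly between the largest and the second largest entry of that row. So the threshold of a filter is above $\rho\alpha$, and her strength is below $\rho\alpha$. Relays have strength and threshold $0$. Those of stages $1,2,3$ belong to $M,A,M$, respectively. The following strict preferences result.
\begin{enumerate}
\item[(P1)] An expert prefers voting to every other outcome.
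\item[(P2)] A filter of stage $s$ prefers an expert of stage $s-1$ as guru to voting, and voting to every remaining outcome.
\item[(P3)] A relay of stage $s$ prefers an expert of stage $s-1$ to an expert of stage $s$, and the latter to every outcome in which she has no expert as guru.
\end{enumerate}
The first part of (P3) consists of the inequalities $\sigma>\rho\alpha$, $\alpha>\rho$ and $1>\sigma$. The second part holds because the smaller side of each is at least $\rho\alpha$.

Consider a NE. All experts vote, and a filter of stage $s$ either votes or has an expert of stage $s-1$ as guru. A relay of stage $s$ can delegate to her own expert, so her guru is an expert. Her neighbors are her own expert, her own filter, and filters of stage $s+1$. Therefore her guru has stage $s$ or $s-1$, and in the second case she delegates to her own filter. Let $K$ be the set of vertices whose relay has a guru of her own stage.

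Let $v$ have stage $s$. Suppose that an out-neighbor $u$ of $v$ lies in $K$. Then the relay of $u$ has an expert of stage $s-1$ as guru. The filter of $v$ either lies on the path of this relay or can join it, so by (P2) her guru is also an expert of stage $s-1$. By (P3) the same then holds for the relay of $v$, and $v\notin K$. Conversely, suppose that $v\notin K$. The relay of $v$ delegates to the filter of $v$, who cannot delegate back without closing a cycle. So the filter delegates to the relay of an out-neighbor $u$. The guru of this relay has stage $s-1$, which is the stage of $u$, and hence $u\in K$. Thus $K$ is a kernel.

Now let $K$ be a kernel, and let all experts vote. For $v\in K$, the filter votes and the relay delegates to her expert. For $v\notin K$, the relay delegates to her filter, who delegates to the relay of an out-neighbor in $K$. Take $v$ of stage $s$.
\begin{itemize}
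\item If $v\notin K$, its filter and its relay both have an expert of stage $s-1$ as guru. This is optimal for the filter. It is also optimal for the relay, since the gurus of her neighbors are filters or experts of stages $s-1$ and $s$.
\item If $v\in K$, the gurus of the filter's neighbors are experts of stages $s$ and $s-2$, so she prefers to vote. The gurus of the relay's neighbors are filters or experts of stage $s$, so she cannot improve either.
\end{itemize}
The profile is a NE. When $D$ is the directed triangle, the game has nine agents and no NE.
\end{proof}

\begin{example}
Take three factions whose positions are all $1$ with probability $1/2$, and are independent fair coins otherwise. For the directed triangle, the network above is a hexagon of alternating filters and relays, with an expert attached to each relay. Place the three experts in different factions, and the filter and relay of stage $s$ in the faction of the expert of stage $s-1$. Let voting be effortless, and let $(q_i,\lambda_i)$ be $(1,1)$ for experts, $(0.5,1)$ for relays and $(0.7,0.5)$ for filters. A filter gets utility $0.75$ from her faction's expert, $0.7$ from voting and at most $0.625$ otherwise. A relay gets $1$ from her faction's expert, $0.75$ from the other experts and at most $0.6$ otherwise. An expert gets $1$ from voting and at most $0.75$ otherwise. So (P1)--(P3) hold, and there is no NE.
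\end{example}

\paragraph{A Single Pair of Allies}
With only two allied factions, Theorems~\ref{thm:effortless} and~\ref{thm:symmetric} force a counterexample to use both effort and one-way links. Together they suffice.

\begin{theorem}\label{thm:hardone}
Fix a society with $\Delta\ge1$. Some game over it with six agents has no NE, and deciding whether a game over it has a NE is NP-complete.
\end{theorem}

\begin{proof}
Let $A,B$ be allies and $c=c_{AB}$. Choose $\alpha\in(c,1)$, and $\eta>0$ with $\eta^2<c\alpha/2$. Each vertex $v$ of $D$ has an expert and a filter of the same stage as $v$. The only neighbor of the expert of $v$ is the filter of $v$. The neighbors of the filter of $v$ are the experts of the out-neighbors of $v$.

Experts of stages $1,2,3$ belong to $A,A,B$ and have strengths $\alpha,1,1$, respectively. All have threshold $c\alpha/2$. They are realized by $\lambda_i=1$, $q_i=(1+w_i)/2$ and $e_i=(w_i-t_i)/2$.

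A filter of stage $s$ belongs to the faction of the experts of stage $s-1$. The values to her of experts of stages $s-1$ and $s-2$ are $1$ and $c$ if $s=1$, are $\alpha$ and $c$ if $s=2$, and are $1$ and $\alpha$ if $s=3$. Her threshold $t_i$ lies strictly between these two values, and her strength is $\eta^2t_i$. She is realized by $\lambda_i=\eta$, $q_i=(1+\eta t_i)/2$ and $e_i=0$.

Every expert has value at least $c\alpha$ to the other agents, and every filter has value below $c\alpha/2$. So an expert prefers any other expert as guru to voting, and prefers voting to a filter or a cycle. A filter of stage $s$ prefers an expert of stage $s-1$ to voting, and prefers voting to an expert of stage $s-2$, a filter or a cycle.

Consider a NE. If the filter of $v$ votes, so does the expert of $v$. If the filter of $v$ delegates, her guru is an expert. This expert must be her proxy. Otherwise the last four agents on her path would be a filter, an expert, a filter and the guru. If the first of these has stage $s$, the guru has stage $s-2$, so that filter would rather vote. In particular, the guru of the filter of $v$ is not the expert of $v$, who therefore delegates. Finally, the filter of $v$ does delegate if one of her neighbors votes. Altogether, the expert of $v$ votes if and only if no out-neighbor of $v$ has a voting expert. So the vertices with voting experts form a kernel.

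Now let $K$ be a kernel. For $v\in K$, let both agents vote. For $v\notin K$, the expert delegates to the filter, who delegates to the expert of an out-neighbor in $K$. Each expert then takes the better of her two options. A voting filter of stage $s$ can reach only gurus of stage $s-2$. A delegating filter of stage $s$ has an expert of stage $s-1$ as guru, and can reach only experts of stages $s-1$ and $s-2$. So the profile is a NE. The directed triangle gives the game with six agents.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Discussion}
The negative results do not depend on vanishing incentives. In both reductions, utilities range over a finite set that depends only on the society. So there is an $\varepsilon>0$, independent of the number of agents, such that in every profile that is not a NE some agent can gain more than $\varepsilon$. Non-existence and hardness thus extend to pure $\varepsilon$-equilibria.

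Nor is it enough for types to be nearly independent. Let three positions all equal $1$ with probability $1-\delta$, and be independent fair coins otherwise. In every game over this society, the types are within total variation distance $\delta$ of independent ones. Yet $\Delta=2$ for all $\delta\in(0,1)$. The distribution in Example~1 of \citet{bgl}, read as a society, also has $\Delta=2$. That example showed that their argument for effortless voting needs independence. Theorem~\ref{thm:hardtwo} shows that the conclusion fails in suitable games over the same society.

Finally, the instability needs an incomplete network. \citet[Theorem~6 and the subsequent remark in the arXiv version]{egp20} show that the complete network has an equilibrium whenever each agent accepts exactly the gurus within a personal radius, for some symmetric distance function that need not satisfy the triangle inequality. Suppose that all $a_i=2q_i-1$ are positive. Then $i$ weakly prefers guru $j$ to voting exactly when
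\[
1-a_ia_j(2p_{i,j}-1)\le1-a_i(a_i-2e_i).
\]
The left side is symmetric in $i$ and $j$, so their theorem applies whatever the distribution of types.

\section{Conclusions and Future Work}

Whether a society guarantees stable delegations is decided by how many allies a faction can have. With none, equilibria always exist. With one, they exist unless effort and one-way links are both present. With two or more, they can fail even for effortless voters on symmetric networks of bounded degree. Wherever the guarantee fails, deciding existence is NP-complete.

The classification concerns all games over a society, and individual games over a society with $\Delta\ge2$ may well have equilibria. It would be useful to know how often they do on random networks. Two questions about dynamics also remain. We have not shown that best responses can always reach an equilibrium in the setting of Theorem~\ref{thm:symmetric}, whose proof uses artificial responses. And Corollary~\ref{cor:dynamics} gives no polynomial bound on the expected time to convergence.

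\appendix

\section{Proofs of Lemma 1 and Lemma 2}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Replace each $t_i$ by $t_i+\varepsilon$ and each $w_i$ by $w_i+\varepsilon^{i+1}$, where $0<\varepsilon<1$. Strengths and thresholds become positive, and willing agents remain willing. Each strength and each possible payoff is now a polynomial in $\varepsilon$. Any two quantities that genericity requires to differ are different polynomials, because their nonconstant terms have different degrees.

Choose $\varepsilon$ so small that every nonzero difference of two of these polynomials has the sign of its lowest-order nonzero coefficient. It suffices that, for each such difference, $\varepsilon$ is below the absolute value of that coefficient divided by the sum of the absolute values of all its coefficients. There are polynomially many differences, so for rational data a suitable $\varepsilon$ of polynomial length can be computed. The resulting game $G'$ is generic, and every strict inequality between payoffs of $G$ holds in $G'$. A profitable deviation in $G$ is therefore profitable in $G'$, so every NE of $G'$ is a NE of $G$.
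\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:camps}]
Call an agent \emph{misplaced} if she has no guru or her guru is in another camp. An agent is settled exactly when her path contains no misplaced agent. A misplaced agent has payoff at most $0$, so she has a move, and after this move her guru is in her own camp. We let only misplaced agents move, so settled agents stay settled.

If some agent is not settled, pick a misplaced agent $i$ and let her move. If she is still not settled, her new path contains a misplaced agent $j\ne i$. Let $j$ move next, and continue in this way. A move does not change the set of followers of the mover. When $j$ is selected, every follower of $i$ follows $j$. But $j$ does not follow $i$, since the path of $i$ has no cycle. So each mover has more followers than the previous one, and within $n$ moves some mover becomes settled. Repeating this at most $n$ times settles all agents.
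\end{proof}

\end{document}
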